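# GROW & SWAP: Sparse Inverse Covariance Estimation in Provably Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the $\ell_1$-regularized Gaussian maximum likelihood estimator reach a million variables by storing only a sparse iterate and a small set of free entries. That this set stays small is an empirical observation, and it can fail even when the solution is a tree. We give an algorithm whose memory is controlled by the solution itself. On every $p$-dimensional input with variances at most one, it reaches accuracy $\epsilon$ in time polynomial in the input size, $1/\lambda$ and $\log(1/\epsilon)$. If the solution has $s$ nonzeros, it uses $\tilde O(s^{1/3}(p/\lambda)^{4/3})$ words with high probability. At fixed $\lambda$, a strongly subquadratic answer can thus always be computed in strongly subquadratic memory, with no assumption on eigenvalues, incoherence or graph structure. The memory falls to $\tilde O(s)$ if the solution has bounded row sums, lives on a graph of polynomial growth, or satisfies strict complementarity with a constant margin. We also prove that sparsity alone cannot give such results. For general $\ell_1$-regularized convex problems of condition number $\kappa$, every black-box algorithm needs $\Omega(\kappa s)$ bits of memory or $e^{\Omega(s)}$ queries. This threshold is tight up to logarithmic factors.

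## 1 Introduction

Suppose that $n$ observations of a $p$-dimensional Gaussian vector have sample covariance matrix $S$. The standard sparse estimate of the inverse covariance is

$$X^*=\arg\min_{X\succ0}f(X),\qquad f(X)=-\log\det X+\operatorname{tr}(SX)+\sum_{i,j}\lambda_{ij}|X_{ij}|, \tag{1}$$

usually with all $\lambda_{ij}$ equal to one number $\lambda$ [2, 9]. Write $s=\|X^*\|_0$ for the number of nonzeros. The data occupy $np$ words and the answer occupies $O(s)$, yet general solvers such as [9, 11, 16] store $p^2$ numbers.

Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [12] asked whether (1) can be solved on one machine whose memory is far below $p^2$. Their algorithm BIGQUIC did so for $p=10^6$ by recomputing columns of $X^{-1}$ on demand, and related solvers followed [18, 5]. Its memory use rests on the observation that intermediate iterates are about as sparse as $X^*$. The guarantees we know of need more than a sparse answer. Exact thresholding [15] needs small connected components. The linear-memory method of [20] needs thresholding of $S$ to identify the support, and needs a sparse Cholesky factor. Its authors point out that general solvers may pass through dense matrices on the way to a sparse solution. Guarantees for greedy methods [17, 13, 1] depend on restricted eigenvalues.

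Does a sparse answer suffice to solve (1) in polynomial time and subquadratic memory? We prove that it does. To our knowledge this is the first such guarantee that holds for all inputs. One algorithm, which is told nothing about the solution, attains all of the following bounds. The table takes $\lambda$ fixed, and $\tilde O$ hides logarithms of $p/(\lambda\epsilon)$.

| Assumption | Words of memory | If $s=O(p)$ |
|---|---|---|
| None | $\tilde O(p^{4/3}s^{1/3})$ | $\tilde O(p^{5/3})$ |
| The graph of $X^*$ has degrees $O(p^{1/4})$ | $\tilde O(p\sqrt s)$ | $\tilde O(p^{3/2})$ |
| $X^*$ has bounded absolute row sums, or its graph has polynomial growth | $\tilde O(s)$ | $\tilde O(p)$ |
| The zeros of $X^*$ are optimal with a constant margin | $O(s)$ | $O(p)$ |
| Any $S$, with the $\lambda_{ij}$ randomly perturbed by at most 1% | $O(p\log p)$ in expectation | $O(p\log p)$ |

None of these bounds involves the largest eigenvalue of $S$, which can be of order $p$ for strongly correlated data.

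The main new step is to admit, along with the most violated entry, a *random* entry whose row and column are drawn in proportion to the absolute row sums of the iterate. We show that whenever the greedy entry makes little progress, the random one has a good chance of belonging to the unknown support of $X^*$. The second contribution is an unconditional lower bound for general $\ell_1$-regularized problems. It shows that the structure of the log-determinant has to be used.

Several ingredients are classical. Forward selection of edges goes back to Dempster [8]. The analysis of fully corrective greedy steps, and the use of replacement steps, follow Shalev-Shwartz, Srebro and Zhang [17]. Measuring progress by the elements of an unknown optimal support collected so far is an idea of Clarkson [6]. The link between strict complementarity and sparse iterates is familiar from Frank–Wolfe methods [10].

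We do not reach $O(s)$ memory on all inputs, and our lower bound concerns black-box losses, not (1) itself. The running time is a polynomial that we have not optimized.

Section 2 explains why existing arguments do not bound the memory. Section 3 presents the algorithm, Section 4 the main theorems, and Section 5 two consequences. Proofs are in the Appendix.

## 2 Difficulties in bounding the memory

Throughout, $p\ge2$, $0<\epsilon<1$, and

$$S\succeq0,\qquad S_{ii}\le1,\qquad 0<\lambda\le\lambda_{ij}=\lambda_{ji}\le1,\qquad R:=p/\lambda. \tag{2}$$

For a single penalty this is only a normalization. Scaling $S$ and $\lambda$ together rescales the solution, and $\lambda\ge\max_iS_{ii}$ gives a diagonal solution.

The input is read-only, and entries of $S$ are computed from the samples when needed. A word has $O(\log(np/(\lambda\epsilon)))$ bits, and each input number fits in a word. We count all writable memory. The norms $\|\cdot\|_0$ and $\|\cdot\|_1$ are entrywise, $\|\cdot\|_2$ is the spectral norm, and $W^*=(X^*)^{-1}$.

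**Difficulty in the free set rule.** At an iterate $X$, QUIC and BIGQUIC free every entry with $X_{ij}\ne0$ or $|S_{ij}-(X^{-1})_{ij}|>\lambda$, and store the gradient on these entries. Take $\lambda=1/5$ and the correlation matrix with

$$S_{1j}=1/2,\qquad S_{jk}=1/4\qquad(j,k\ge2,\ j\ne k).$$

The matrix with $W^*_{ii}=6/5$, $W^*_{1j}=3/10$ and $W^*_{jk}=3/40$ satisfies the optimality conditions. Its inverse is supported on a star, so $s=3p-2$.

However, every entry of $S$ exceeds $\lambda$. Suppose the starting point is block diagonal with blocks of at most $p/2$ variables, as a diagonal or a balanced divide-and-conquer start is. Then the first free set has at least $p^2/2$ entries.

**Difficulty in the greedy analysis.** The natural repair is to admit one entry at a time. For a loss of condition number $\kappa$, about $\kappa s\log(1/\epsilon)$ admissions suffice [17]. In the example, $X^*_{11}=5/6+(p-1)/18$. The Hessian $W^*\otimes W^*$ therefore has diagonal entries of order one and an eigenvalue $O(p^{-2})$, so the bound exceeds $p^2$.

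The **key obstacle** is the presence of *hubs*, meaning rows of large $\ell_1$ norm. Between hubs, a missing entry can matter greatly while its gradient is tiny. Moreover, the hubs of an intermediate iterate need not be those of the solution.

## 3 The proposed algorithm

The state of the algorithm is a *working set*: a symmetric set $F$ of entries that contains the diagonal. Entries $(i,j)$ and $(j,i)$ are always added or removed together, as a *pair*.

### 3.1 Restricted problems

Let $X_F$ minimize $f$ among positive definite matrices supported on $F$. With $X=X_F$ and $W=X^{-1}$, define the gap, the violations and the row sums by

$$g=f(X)-f(X^*),\qquad v_{ij}=\big(|W_{ij}-S_{ij}|-\lambda_{ij}\big)_+,\qquad v=\max_{i,j}v_{ij},\qquad d_i=\sum_j|X_{ij}|.$$

Restricted minimizers obey the same a priori bounds as the full solution (compare [2]).

**Lemma 1.** *For every working set, $X=X_F$ exists and is unique, $v_{ij}=0$ on $F$, and*

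$$|W_{ij}|\le2,\qquad v\le3,\qquad d_i\ge\tfrac12,\qquad \sum_id_i\le R,\qquad \tfrac1{2p}I\preceq X\preceq\operatorname{diag}(d).$$

They can also be computed without leaving the working set.

**Lemma 2.** *Let $0<\eta<1$. With $O(|F|)$ numbers of $O(\log(R/\eta))$ bits and $\mathrm{poly}(R,\log(1/\eta))$ operations and input accesses, one can compute $\tilde X\succ0$ supported on $F$ such that $\|\tilde X-X_F\|_F\le\eta$ and $f(\tilde X)\le f(X_F)+\eta$. Within the same bounds one can compute any column of $X_F^{-1}$ to entrywise accuracy $\eta$.*

The largest violation is then found by generating the columns of $W$ one at a time, as in [12]. Any faster solver with the same accuracy and memory can replace the one in Lemma 2.

### 3.2 Admission and eviction

The effect of changing one pair does not depend on the conditioning.

**Lemma 3.** *Adding a pair $\{i,j\}$ to $F$ lowers $f(X_F)$ by at least $v_{ij}^2/25$. Removing an off-diagonal pair whose value $x$ in $X_F$ satisfies $|x|\le1/8$ raises $f(X_F)$ by at most $16x^2$.*

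We use two rules. GROW never evicts, and each round admits the most violated pair and one random pair. SWAP admits the most violated pair and, when over budget, evicts the smallest one.

### 3.3 The complete algorithm

Set

$$\theta=\frac{\epsilon}{4R},\qquad \eta=\frac{\theta}{400},\qquad \ell=\log\frac{75R}{\theta^2}=O\Big(\log\frac p{\lambda\epsilon}\Big).$$

All quantities below are computed by Lemma 2 with this $\eta$. The subroutine TEST$(F)$ computes $X_F$ and scans its violations. If the largest is at most $2\theta$, it outputs the computed $X_F$ and halts the whole algorithm. Otherwise it returns a pair of largest violation.

**Algorithm 1: GROW & SWAP**

```
 1  for M = 8p, 16p, 32p, ... do
 2      repeat ⌈10 log₂ p⌉ times                                (GROW)
 3          F ← diagonal
 4          for t = 0, ..., M do
 5              e ← TEST(F)
 6              draw i and j independently, with probabilities
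                    proportional to the row sums d of X_F
 7              add e and {i, j} to F
 8      F ← diagonal                                            (SWAP)
 9      for t = 0, ..., ⌈500 R² ℓ⌉ do
10          add TEST(F) to F
11          if |F| > M then
12              compute X_F and remove from F the off-diagonal
                    pair of smallest magnitude
```

At budget $M$ the algorithm uses $O(M)$ words.

## 4 Convergence and memory analysis

Besides $s$, our bounds involve three parameters of the solution.

- $\rho$ is the largest eigenvalue of the 0/1 pattern matrix of $X^*$. It is at most $\sqrt s$, and at most one plus the maximum degree.
- $\beta=\max_i\sum_j|X^*_{ij}|$ is the largest absolute row sum.
- For $\gamma>0$, $s_\gamma$ is the size of $\mathcal N_\gamma=\{(i,j):|W^*_{ij}-S_{ij}|>\lambda_{ij}-\gamma\}$.

The set $\mathcal N_\gamma$ contains the support of $X^*$. It equals the support when the strict complementarity condition assumed in [12, Theorem 2] holds with margin $\gamma$.

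**Theorem 1.** *On every input satisfying (2), Algorithm 1 halts in time polynomial in the input size, $1/\lambda$ and $\log(1/\epsilon)$, and outputs $X\succ0$ with $f(X)\le f(X^*)+\epsilon$. The number of words it uses is at most an absolute constant times each of the following:*

*(a) $R\sqrt{s\ell}+R^{4/3}\rho^{2/3}$, with probability at least $1-p^{-10}$;*

*(b) $\beta^2s\ell$;*

*(c) $s_\gamma+R/\gamma$, for every $\gamma>0$.*

The proof is in Appendix 6.3. Since $\rho^2\le s\le R^2$, bound (a) is always $\tilde O(s^{1/3}R^{4/3})$. Correctness, the time bound, and bounds (b) and (c) hold for every outcome of the random choices.

The guarantee concerns the exact estimator: by (5) below, the Kullback–Leibler divergence between the Gaussians fitted by $X^*$ and by the output is at most $\epsilon/2$. In the star example, (c) applies with $\gamma=1/40$ and gives $O(p)$ words.

The theorem rests on the next lemma, which holds however far the iterate is from the solution.

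**Lemma 4.** *Let $X=X_F$, and let $\mathcal M=\operatorname{supp}(X^*)\setminus F$ be the set of missed entries. Then:*

*(i) $g\le vR$;*

*(ii) $g\le v^2P+4\rho^2v^3P'$, where $P=\sum_{\mathcal M}d_id_j$ and $P'=\sum_{\mathcal M}d_id_j|X^*_{ij}|$;*

*(iii) $g\le2v^2R^2$;*

*(iv) $g\le2\beta^2sv^2$;*

*(v) $\sum_{(i,j)\notin\mathcal N_\gamma}|X_{ij}|\le g/\gamma$.*

Part (ii) explains the random pair. If the gap is large and all violations are small, then $P$ or $P'$ is large. Up to normalization, $P$ is the probability that line 6 draws a missed entry, and $P'$ is the expected mass of $X^*$ that it collects. There are only $s$ entries and mass $R$ to collect, so such rounds are rare.

**Sparsity alone does not bound memory.** Could a better generic method always work in memory proportional to the answer? Consider minimizing $\phi(x)+\lambda\|x\|_1$ over $\mathbb R^N$ in the memory-constrained oracle model of [19, 14].

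An algorithm keeps $B$ bits between queries. Each query, and the final output, is an arbitrary function of these bits, the step number and a freely readable random string. The oracle returns the value and gradient of $\phi$, and its Hessian where that exists. The algorithm then updates its bits by an arbitrary computation.

**Theorem 2.** *Let $s,K\ge1$ be integers, $N=Ks$ and $\delta=1/100$. There is a finite family of functions $\phi:\mathbb R^N\to\mathbb R$ with the following properties.*

1. *Each $\phi$ is $(\delta/K)$-strongly convex and has a 3-Lipschitz gradient.*
2. *The minimizer $x^*$ of $\phi+\delta\|\cdot\|_1$ has $s$ nonzeros and $\|x^*\|_1=N$. Also $\nabla_j\phi(x^*)=0$ whenever $x^*_j=0$.*
3. *On a uniformly random member, any algorithm with $B\le N/10$ bits and $T$ queries outputs a point within $\delta N$ of the optimal value with probability at most $2(T+1)e^{-s/5000}$.*

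The proof is in Appendix 6.4. The condition number is at most $\kappa=300K$, and the answer can be written in about $s\log_2(2K)$ bits. Nevertheless, $\kappa s/3000$ bits of memory force exponentially many queries. Earlier lower bounds in this model [14, 4] concern dense solutions and memory between linear and quadratic in the dimension.

The threshold is tight up to logarithms. Let $\phi$ be $L$-smooth and $\mu$-strongly convex. At a restricted minimizer with largest violation $v$, the gap is at most $sv^2/(2\mu)$ and one admission gains at least $v^2/(2L)$. Hence $\tilde O(\kappa s)$ words suffice, as in [17].

Theorem 2 also indicates where the terms of Theorem 1 come from. Bound (b) has the form $\kappa s$, with $\beta^2$ in place of the condition number. The term $R/\gamma$ in (c) has the form $\|x^*\|_1/\gamma$, which is $\Theta(N)$ on the hard family. For (a), Lemma 1 bounds the inverse Hessian of (1) by a diagonal matrix of trace at most $R^2$. The hard family with $K\approx R/\sqrt s$ has this property up to a constant, and it needs $\Omega(R\sqrt s)$ bits.

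## 5 Consequences

**Chains, grids and voxel lattices.** The row sums of the solution are controlled by the geometry of its graph, whatever the data. Let $\operatorname{dist}$ denote distance in the graph of $X^*$.

**Corollary 1.** *Under (2),*

$$\beta\le\frac3\lambda\,\max_i\sum_je^{-\sqrt\lambda\,\operatorname{dist}(i,j)}.$$

*In particular, if every ball of radius $r\ge1$ contains at most $Cr^D$ vertices, then Algorithm 1 uses $O_{C,D}(s\ell/\lambda^{D+2})$ words.*

This covers solutions whose edges have bounded length in a three-dimensional voxel lattice. No Cholesky factor is formed, so the fill-in of such graphs plays no role.

**Arbitrary data with perturbed penalties.** If the penalties are slightly randomized, even the sparsity of the solution need not be assumed. As before, the penalties are part of the read-only input.

**Corollary 2.** *Let $S\succeq0$ have $S_{ii}\le1$. Let $\lambda\le1/2$, $0<\alpha\le1$ and $\sigma=\alpha\lambda/(2\log p)$. Put $\lambda_{ii}=\lambda$. For $i<j$ put $\lambda_{ij}=\lambda+\xi_{ij}$, with the $\xi_{ij}$ independent and of density proportional to $e^{\xi/\sigma}$ on $[0,\alpha\lambda]$. Then the expected number of nonzeros of $X^*$ and the expected memory of Algorithm 1 are both*

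$$O\Big(\frac{p\log p}{\alpha\lambda^2}\Big).$$

In the usual statistical range $\lambda\ge\sqrt{\log p/n}$, this is $O(np/\alpha)$, which is proportional to the size of the data.

Two questions remain open. One is whether the explicit form of (1) allows $\tilde O(s)$ memory on all inputs. The other is whether our memory bounds can be attained with only a few scans of the gradient.

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 22, 2021.

[2] O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 9, 2008.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

[4] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

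[5] M. Bollhöfer, A. Eftekhari, S. Scheidegger and O. Schenk. Large-scale sparse inverse covariance matrix estimation. *SIAM J. Sci. Comput.*, 41, 2019.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[7] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[8] A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

[9] J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9, 2008.

[10] D. Garber. Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. *NeurIPS*, 2020.

[11] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. QUIC: quadratic approximation for sparse inverse covariance estimation. *JMLR*, 15, 2014.

[12] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, P. Ravikumar and R. A. Poldrack. BIG & QUIC: sparse inverse covariance estimation for a million variables. *NIPS*, 2013.

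[13] C. C. Johnson, A. Jalali and P. Ravikumar. High-dimensional sparse inverse covariance estimation using greedy methods. *AISTATS*, 2012.

[14] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[15] R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR*, 13, 2012.

[16] B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. *NIPS*, 2012.

[17] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2010.

[18] E. Treister and J. Turek. A block-coordinate descent approach for large-scale sparse inverse covariance estimation. *NIPS*, 2014.

[19] B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. *COLT*, 2019.

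[20] R. Y. Zhang, S. Fattahi and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. *ICML*, 2018.

## 6 Appendix

Write $\langle A,C\rangle=\operatorname{tr}(A^TC)$ and $h(X)=\langle S,X\rangle+\sum\lambda_{ij}|X_{ij}|$. We abbreviate $Z=X^*$.

### 6.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $X\succ0$ we have $h(X)\ge\lambda\|X\|_1$. Thus $f$ has compact sublevel sets, and it is strictly convex, so $X_F$ exists and is unique. The optimality conditions are

$$W_{ij}-S_{ij}\in\lambda_{ij}\,\partial|X_{ij}|\qquad\text{for }(i,j)\in F. \tag{3}$$

Hence $v_{ij}=0$ on $F$, and $W_{ii}=S_{ii}+\lambda_{ii}\le2$. Positive definiteness gives $|W_{ij}|\le2$, $W\preceq2pI$ and $d_i\ge X_{ii}\ge1/W_{ii}\ge1/2$. Since $|S_{ij}|\le1$, we get $v\le3$.

Multiplying (3) by $X_{ij}$ and summing gives $h(X)=\langle W,X\rangle=p$, so $\|X\|_1\le R$. Finally, $\operatorname{diag}(d)-X$ is diagonally dominant with nonnegative diagonal, hence positive semidefinite. □

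**Proof of Lemma 2.** We follow a path of penalties with proximal gradient steps, using the contraction argument of [16].

For $\tau\in[\lambda,1]$, let $X^\tau$ be the minimizer on $F$ with penalties $\max(\lambda_{ij},\tau)$. Then $X^1=\operatorname{diag}(1/(S_{ii}+1))$ and $X^\lambda=X_F$. By Lemma 1, the spectrum of every $X^\tau$ lies in $[a,R]$, where $a=1/(2p)$.

For $\Delta=X^{\tau'}-X^\tau$, condition (3) and monotonicity of $\partial|\cdot|$ give

$$\|\Delta\|_F^2/R^2\le\big\langle(X^\tau)^{-1}-(X^{\tau'})^{-1},\Delta\big\rangle\le|\tau-\tau'|\,\|\Delta\|_1 .$$

Hence $\|\Delta\|_F\le pR^2|\tau-\tau'|$.

Put $b=a^2/4$. Let $\mathcal T_\tau(X)$ be obtained from $X-b(S-X^{-1})$ by soft-thresholding entry $(i,j)$ at $b\max(\lambda_{ij},\tau)$ and zeroing the entries outside $F$. By (3), $\mathcal T_\tau$ fixes $X^\tau$.

On the ball $\|X-X^\tau\|_F\le a/2$, the spectrum of $X$ lies in $[a/2,2R]$. The derivative of $X\mapsto X+bX^{-1}$ is $I-bX^{-1}\otimes X^{-1}$, whose eigenvalues there lie in $[0,1-q]$ with $q=b/(4R^2)$. Thresholding and zeroing are nonexpansive. So on this ball,

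$$\|\mathcal T_\tau(X)-X^\tau\|_F\le(1-q)\|X-X^\tau\|_F .$$

Let $\eta'\le a/4$, and evaluate each step with Frobenius error at most $q\eta'/2$, preserving symmetry and support. The iterates then stay in the ball, and come within $\eta'$ of $X^\tau$ after $O(q^{-1}\log(1/\eta'))$ steps. Lowering $\tau$ by at most $a/(4pR^2)$ leaves the iterate in the next ball. Polynomially many stages reach $\tau=\lambda$.

A step needs $X^{-1}$ only on $F$. We compute its columns one at a time by the iteration $w\leftarrow w+(e_i-Xw)/(2R)$, keeping only the entries in $F$. This iteration contracts by the factor $1-a/(4R)$. It therefore converges in polynomially many steps and amplifies rounding errors by at most a polynomial factor.

All numbers have magnitude $\mathrm{poly}(R)$, so fixed-point arithmetic with $O(\log(R/\eta'))$ bits suffices. Both $f$ and matrix inversion are $\mathrm{poly}(p)$-Lipschitz on the last ball. Taking $\eta'=\eta/\mathrm{poly}(p)$ completes the proof. □

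**Proof of Lemma 3.** For $i\ne j$ let $E=e_ie_j^T+e_je_i^T$. The nonzero eigenvalues of $W^{1/2}EW^{1/2}$ are $W_{ij}\pm\sqrt{W_{ii}W_{jj}}$. They have magnitude at most 4, and their squares sum to at most 16. Also $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Hence for $|t|\le1/8$ we have $X+tE\succ0$ and

$$f(X+tE)-f(X)\le2t(S_{ij}-W_{ij})+2\lambda_{ij}\big(|X_{ij}+t|-|X_{ij}|\big)+16t^2 .$$

For admission we may assume $v_{ij}>0$, so that $(i,j)\notin F$ and $X_{ij}=0$. Take $t=\operatorname{sign}(W_{ij}-S_{ij})\,v_{ij}/32$. The right side equals $-3v_{ij}^2/64\le-v_{ij}^2/25$.

For eviction take $t=-X_{ij}$. The first two terms cancel by (3). □

### 6.2 Proof of Lemma 4

For positive definite $A$ and $C$, let

$$\mathcal B(A,C)=\operatorname{tr}(AC^{-1})-\log\det(AC^{-1})-p\ \ge\ 0 .$$

Using $h(X)=p$ in the first line and $h(Z)=p$ in the second, direct substitution gives

$$g+\mathcal B(Z,X)=\langle W,Z\rangle-h(Z)\le\sum_{\mathcal M}v_{ij}|Z_{ij}|, \tag{4}$$

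$$g-\mathcal B(X,Z)=h(X)-\langle W^*,X\rangle\ge\sum_{i,j}\big(\lambda_{ij}-|W^*_{ij}-S_{ij}|\big)|X_{ij}| . \tag{5}$$

Every term of the last sum is nonnegative, and (5) holds for any $X\succ0$. Part (i) follows from (4) and $\|Z\|_1\le R$. Part (v) follows from (5).

**Parts (ii) and (iii).** Let $D=\operatorname{diag}(d)$. We first claim that every symmetric $V$ that vanishes on $F$ and has $\|D^{1/2}VD^{1/2}\|_2\le1/2$ satisfies

$$\langle V,Z\rangle-\mathcal B(Z,X)\le\sum_{i,j}V_{ij}^2d_id_j. \tag{6}$$

Put $\tilde V=X^{1/2}VX^{1/2}$ and $Y=X^{-1/2}ZX^{-1/2}$. Since $X\preceq D$, the matrix $X^{1/2}D^{-1/2}$ is a contraction. So the spectral and Frobenius norms of $\tilde V$ are at most those of $D^{1/2}VD^{1/2}$. Also $\operatorname{tr}\tilde V=\langle V,X\rangle=0$. The left side of (6) equals

$$\log\det Y-\operatorname{tr}\big((I-\tilde V)Y\big)+p\ \le\ -\log\det(I-\tilde V)\ \le\ \operatorname{tr}\tilde V+\|\tilde V\|_F^2 ,$$

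where the first inequality is $\mathcal B(Y,(I-\tilde V)^{-1})\ge0$. This proves (6).

Call a missed entry *light* if $4\rho^2v^2d_id_j\le1$. Let $V_{ij}=v_{ij}\operatorname{sign}(Z_{ij})$ on light entries, and $V_{ij}=0$ elsewhere. In absolute value, $D^{1/2}VD^{1/2}$ is entrywise at most $1/(2\rho)$ times the pattern matrix of $Z$. Its spectral norm is therefore at most $1/2$, and (6) applies.

Every other missed entry satisfies $v_{ij}|Z_{ij}|\le4\rho^2v^3d_id_j|Z_{ij}|$. Substituting both bounds in (4) gives (ii).

For (iii), if $vR>1/2$ then (i) gives $g\le2v^2R^2$. Otherwise define $V$ as above on all of $\mathcal M$. Then $\|D^{1/2}VD^{1/2}\|_F\le vR\le1/2$, so (4) and (6) give $g\le v^2R^2$.

**Part (iv).** Here $X$ may have hubs that $Z$ lacks, so we avoid any bound on $\|X\|_2$. Let $\Delta=Z-X$ and

$$Q=\mathcal B(X,Z)+\mathcal B(Z,X)=\|X^{-1/2}\Delta Z^{-1/2}\|_F^2 .$$

For symmetric $C$, the Cauchy–Schwarz inequality and $\|Z\|_2\le\beta$ give

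$$\langle C,\Delta\rangle^2\le Q\,\|X^{1/2}CZ^{1/2}\|_F^2\le\beta Q\operatorname{tr}(C^2X). \tag{7}$$

Let $H$ equal $Z$ on $\mathcal M$ and zero elsewhere. It is symmetric with absolute row sums at most $\beta$, so $\|H\|_2\le\beta$. Put $A=\|H\|_F^2=\langle H,\Delta\rangle$ and $y=\operatorname{tr}(H^2X)$. Applying (7) to $H$ and to $H^2$ gives

$$A\le\sqrt{\beta Qy},\qquad|\langle H^2,\Delta\rangle|\le\sqrt{\beta^3Qy}.$$

Consequently

$$y=\operatorname{tr}(H^2Z)-\langle H^2,\Delta\rangle\le\beta A+\sqrt{\beta^3Qy}\le2\sqrt{\beta^3Qy}.$$

Thus $y\le4\beta^3Q$ and $A\le2\beta^2Q$.

Let $u=g+\mathcal B(Z,X)$. By (5), $Q\le u$. By (4), $u\le v\sqrt{sA}\le v\beta\sqrt{2su}$. Hence $g\le u\le2\beta^2sv^2$. □

### 6.3 Proof of Theorem 1

#### 6.3.1 Inexact computation, correctness and time

The quantities $g$, $v$ and $d$ always refer to the exact minimizer on the current working set. The algorithm sees them up to the errors of Lemma 2.

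If TEST halts, then $v\le3\theta$, so $g\le3\epsilon/4$ by Lemma 4(i). The output then has gap at most $3\epsilon/4+\eta\le\epsilon$.

If TEST does not halt, then $v\ge\theta$, and the returned pair has violation at least $v-2\eta\ge v/2$. Lemmas 1, 3 and 4(i) then give

$$3Re^{-\ell}=\theta^2/25\le g\le3R, \tag{8}$$

and admitting the returned pair lowers $g$ by at least $v^2/100$.

Since $d_i\ge1/2$, the computed row sums have relative error below 1%. With $O(\log R)$ random bits, line 6 can therefore draw each ordered entry $(i,j)$ with probability at least

$$d_id_j/(2R^2). \tag{9}$$

Each round of GROW that does not halt adds a new pair. So the algorithm halts at the latest at the first budget $M\ge p^2$. It makes polynomially many calls to Lemma 2, which proves the time bound.

Each of (a), (b) and (c) is $\Omega(p)$, and the budget doubles. It remains to show that the algorithm halts at any budget exceeding a suitable constant times the stated bound.

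#### 6.3.2 Bound (a)

Consider one run of GROW, and index its quantities by the round $t$. Set $P_t=P'_t=0$ from the halting round onward.

An entry of $\operatorname{supp}Z$ can be drawn while missed at most once, because it then stays in $F$. So the number of missed entries drawn is at most $s$, and their total mass in $Z$ is at most $R$. By (9), given the past, round $t$ contributes at least $P_t/(2R^2)$ and $P'_t/(2R^2)$ to these two totals in expectation. Hence

$$\mathbb E\sum_tP_t\le2R^2s,\qquad\mathbb E\sum_tP'_t\le2R^3 .$$

By Markov's inequality, with probability at least $1/2$,

$$\sum_tP_t\le8R^2s\qquad\text{and}\qquad\sum_tP'_t\le8R^3. \tag{10}$$

Suppose that (10) holds and the run does not halt. We show that $M$ must be small.

By Lemma 4(i), $g_{t+1}\le g_t-g_t^2/(100R^2)$. So $1/g_t$ grows by at least $1/(100R^2)$ per round, and

$$g_{M/2}\le200R^2/M. \tag{11}$$

By (10), at most $M/8$ rounds have $P_t>64R^2s/M$, and at most $M/8$ have $P'_t>64R^3/M$. At least $M/4$ rounds with $M/2\le t<M$ have neither property. In each of them, Lemma 4(ii) gives

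$$g_t\le\frac{64R^2s}{M}\,v_t^2+\frac{256\rho^2R^3}{M}\,v_t^3 .$$

One of the two terms is at least $g_t/2$. We count the rounds of each kind, using that $g_t$ never increases.

*First term.* Here $g_t-g_{t+1}\ge g_tM/(12800R^2s)$, so $\log g_t$ drops by at least $M/(12800R^2s)$. By (8), the total drop is at most $\ell$. There are $O(R^2s\ell/M)$ such rounds.

*Second term.* Here $v_t^2\ge(g_tM)^{2/3}/(64\rho^{4/3}R^2)$. By concavity of the cube root,

$$g_t^{1/3}-g_{t+1}^{1/3}\ge\frac{g_t-g_{t+1}}{3g_t^{2/3}}\ge\frac{M^{2/3}}{19200\,\rho^{4/3}R^2}.$$

By (11), there are $O(R^{8/3}\rho^{4/3}/M)$ such rounds.

The two counts sum to at least $M/4$. Therefore

$$M\le C\big(R\sqrt{s\ell}+R^{4/3}\rho^{2/3}\big)$$

for an absolute constant $C$. At any larger budget, each run halts with probability at least $1/2$. All $\lceil10\log_2p\rceil$ runs then fail with probability at most $p^{-10}$.

#### 6.3.3 Bound (b)

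By Lemma 4(iv), each round of GROW that does not halt multiplies $g$ by at most $1-1/(200\beta^2s)$. If a run does not halt, (8) forces $M\le200\beta^2s\ell$.

#### 6.3.4 Bound (c)

Let $M\ge s_\gamma+200R/\gamma$. Consider a round of SWAP that starts with gap $g$ and largest violation $v$, and does not halt. After the admission, the gap is $g'\le g-v^2/100$. In particular, $g'\le vR$.

Suppose that now $|F|>M$. Then more than $200R/\gamma$ entries of $F$ lie outside $\mathcal N_\gamma$. All of them are off-diagonal, since $\mathcal N_\gamma$ contains the diagonal. By Lemma 4(v), their magnitudes sum to at most $vR/\gamma$, so one has magnitude at most $v/200$.

The evicted pair therefore has magnitude at most $v/200+2\eta\le v/100<1/8$. By Lemma 3, the eviction costs at most $v^2/625$.

With or without an eviction, the round gains at least $v^2/120$. By Lemma 4(iii), this is at least $g/(240R^2)$. After $\lceil500R^2\ell\rceil$ such rounds the gap would contradict (8). Hence SWAP halts. □

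### 6.4 Proof of Theorem 2

The idea is to hide $x^*$ behind a dense random point $z$ that the algorithm lacks the memory to approach. Write $|\cdot|$ for the Euclidean norm.

**The family.** Split the $N$ coordinates into $s$ blocks of size $K$. Choose $z\in\{\pm1\}^N$ uniformly. Independently, form a set $J$ by choosing one uniform coordinate from each block. Put $x^*_j=Kz_j$ for $j\in J$, and $x^*_j=0$ otherwise. Then $\mathbb E[x^*\mid z]=z$ and $\|x^*\|_1=N$.

With $c=(1+\delta/K)x^*$, define

$$q_0(u)=\langle u,z\rangle+\tfrac12|u|^2,\qquad q_1(u)=\langle u,c\rangle+\tfrac14|u|^2+3\delta N,$$

$$\psi(x)=\max_{u\in[-1,1]^N}\big\{\langle u,x\rangle-\max(q_0(u),q_1(u))\big\},\qquad\phi(x)=\psi(x)+\frac\delta{2K}|x|^2 .$$

The function $\psi$ is the conjugate of a $\frac12$-strongly convex function. So it is convex, and its gradient is the maximizing $u$ and is 2-Lipschitz. This proves property 1.

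**The minimizer.** The maximizer of $\langle u,x^*\rangle-q_1(u)$ is $u^*=2(x^*-c)=-2\delta\operatorname{sign}(x^*)$, which lies in the cube. Moreover,

$$q_1(u^*)-q_0(u^*)=-2\delta s(K+\delta-1)-\delta^2s+3\delta N>0 .$$

So $u^*$ also attains the maximum that defines $\psi(x^*)$. Hence

$$\nabla\phi(x^*)=u^*+(\delta/K)x^*=-\delta\operatorname{sign}(x^*),$$

which proves property 2. The optimal value is

$$(\delta^2s-3\delta N)+\tfrac12\delta N+\delta N<-\delta N. \tag{12}$$

**The decoy.** Define $\psi_0$ and $\phi_0$ in the same way, with $q_0$ in place of $\max(q_0,q_1)$. They do not depend on $J$. Taking $u=0$ shows that they are nonnegative. The maximizer in $\psi_0(x)$ is the vector $u(x)$ obtained by clipping $x-z$ to the cube.

Always $\psi\le\psi_0$. If $q_1(u(x))<q_0(u(x))$, then by continuity $\psi=\psi_0$ in a neighborhood of $x$. This strict inequality holds whenever

$$|u(x)|^2\ge N/4\qquad\text{and}\qquad\langle u(x),x^*-z\rangle<N/50, \tag{13}$$

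because then $q_1-q_0<N/50+\delta s+3\delta N-N/16<0$.

**Most queries see only the decoy.** Fix the algorithm's random string. Over all memory states and steps, it can name at most $(T+1)2^B$ points, and this list does not depend on $z$.

For a fixed $x$, each coordinate with $x_jz_j\le0$ has $|u_j(x)|=1$. By Hoeffding's inequality, the probability that fewer than $N/4$ coordinates are of this kind is at most $e^{-N/8}$. So the first condition in (13) holds for the whole list, except with probability

$$(T+1)2^{N/10}e^{-N/8}\le(T+1)e^{-N/20}.$$

Now run the algorithm on $\phi_0$. Given $z$, its $T$ queries and its output are independent of $J$. For each of these points, $\langle u(x),x^*\rangle$ is a sum of $s$ independent terms in $[-K,K]$, with mean $\langle u(x),z\rangle$. By Hoeffding's inequality, the second condition in (13) fails with probability at most

$$\exp\Big(-\frac{2(N/50)^2}{4K^2s}\Big)=e^{-s/5000}.$$

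Except with probability $2(T+1)e^{-s/5000}$, all $T+1$ points satisfy (13). By induction on the queries, the run on $\phi$ then coincides with the run on $\phi_0$. Its output has nonnegative objective value, which by (12) is more than $\delta N$ above the optimum. Averaging over the random string proves property 3. □

### 6.5 Proofs of the corollaries

**Proof of Corollary 1.** We use exponential weights in the manner of [7]. Fix $i$ and put $\omega_j=\exp(-\frac12\sqrt\lambda\operatorname{dist}(i,j))$, with $\omega_j=0$ outside the component of $i$. Let $\Omega=\operatorname{diag}(\omega)$. If $Z_{jk}\ne0$, then

$$(\omega_j-\omega_k)^2\le\big(2\cosh(\sqrt\lambda/2)-2\big)\omega_j\omega_k\le\tfrac\lambda3\,\omega_j\omega_k .$$

Using $(ZW^*)_{jj}=1$, symmetry, condition (3) and $|W^*_{jk}|\le2$, we get

$$\begin{aligned}
\sum_j\omega_j^2&=\sum_{j,k}Z_{jk}W^*_{jk}\Big(\omega_j\omega_k+\tfrac12(\omega_j-\omega_k)^2\Big)\\
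&\ge\operatorname{tr}(S\Omega Z\Omega)+\frac{2\lambda}3\sum_{j,k}|Z_{jk}|\omega_j\omega_k .
\end{aligned}$$

The trace is nonnegative. Keeping only the terms with $j=i$ leaves at least

$$\tfrac{2\lambda}3e^{-1/2}\sum_k|Z_{ik}|\ge\tfrac\lambda3\sum_k|Z_{ik}|.$$

This is the bound on $\beta$. Under the growth assumption, $\sum_j\omega_j^2=O_{C,D}(\lambda^{-D/2})$, and Theorem 1(b) gives the memory bound. □

**Proof of Corollary 2.** We expose one penalty at a time, a standard device in smoothed analysis [3]. Fix $i<j$ and condition on all other penalties. Let $F$ contain every entry except this pair, and put $r=|(X_F^{-1})_{ij}-S_{ij}|$. The number $r$ does not depend on $\lambda_{ij}$.

If $\lambda_{ij}\ge r+\sigma$, then $Z=X_F$ and $(i,j)\notin\mathcal N_\sigma$.

If $\lambda_{ij}<r-\sigma$, then the only violation at $X_F$ is $v=r-\lambda_{ij}>\sigma$. Lemma 3 and (4) give $v^2/25\le g\le2v|Z_{ij}|$, so $|Z_{ij}|\ge\sigma/50$.

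On $[0,\alpha\lambda]$, the distribution function of $\xi_{ij}$ is $(e^{t/\sigma}-1)/(p^2-1)$. Hence, for every real $t$,

$$\Pr[\xi_{ij}<t+2\sigma]\le e^2\Pr[\xi_{ij}<t]+\frac{e^2-1}{p^2-1}.$$

Take $t=r-\sigma-\lambda$ and remove the conditioning. This gives

$$\Pr[(i,j)\in\mathcal N_\sigma]\le\frac{50e^2}{\sigma}\,\mathbb E|Z_{ij}|+\frac{e^2-1}{p^2-1}.$$

Sum over off-diagonal entries, use $\|Z\|_1\le R$, and add the $p$ diagonal entries. We obtain $\mathbb Es\le\mathbb Es_\sigma=O(R/\sigma)$. Theorem 1(c) with $\gamma=\sigma$ finishes the proof. □
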